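# Near-Linear Energy for Fixed-Horizon Federated Training of Smooth Deep Networks via Signed Multi-Width Aggregation and AirComp

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated learning (FL) with several model widths is meant to deliver the predictions of a wide network at the energy cost of narrow ones. We determine how far this goal can be reached by combining separately trained networks. The setting is federated averaging with over-the-air computation (AirComp) on arbitrary bounded non-IID data. The networks have at least two hidden layers, smooth activations and loss, Gaussian initialization and feature-learning scaling. The depth, the numbers of rounds and local steps, and the local dataset size are fixed. The target is the output of noiseless, full-participation, infinite-width training, to mean squared error $\varepsilon$, with at least $1/\varepsilon$ devices. We first prove that the mean output of the trained network has an expansion to all orders in the inverse width, uniformly in the number of devices and the input dimension. We then show that a signed combination of networks at $M$ widths reaches the target with energy $O(\varepsilon^{-1-1/(2M-1)-\delta})$ for every $\delta>0$. In the worst case, this exponent is optimal for each $M$ among data-independent linear combinations of independently initialized networks. A single network needs order $\varepsilon^{-3}$ in the worst case, and every scheme needs order $\varepsilon^{-1}$.

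**Index Terms**—Federated learning, over-the-air computation, width allocation, finite-width expansion, Richardson extrapolation.

## I. INTRODUCTION

Federated learning (FL) trains a model on data that stay on the devices [2]. Its energy cost grows with the number of participating devices and, for a deep network, with the square of the width. Zhang, Zhang, Wang and Yang [1] address this cost with Air-FedSNN. In that framework, devices train slimmable sub-models [3] of several widths, and an edge server (ES) aggregates them by over-the-air computation (AirComp). Their experiments show a better accuracy–energy tradeoff for mixed widths than for a fixed width.

The analysis in [1] does not establish this advantage. Its convergence bound keeps a width term and a channel term that do not vanish with training, and its allocation rule maximizes the sum of widths as a surrogate for accuracy. Two questions therefore remain.

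- *What is the structure of the errors caused by narrow width and channel noise?* An upper bound on these errors cannot tell whether they can be removed.
- *What is an additional width worth?* Several widths might save only a constant factor, or they might change how energy scales with accuracy.

We answer both questions for smooth deep networks trained for a fixed number of rounds, when the networks of different widths are trained separately and their outputs are combined. Accuracy is the mean squared error $\varepsilon$ relative to ideal training, which uses infinite width, all devices and a noiseless channel. The contributions are as follows.

1) We prove an expansion of the mean trained output to all orders in the inverse width (Theorem 1). It covers feature learning in every layer from Gaussian initialization and needs no rank condition. Its constants do not depend on the number of devices or the input dimension.
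2) We show that device sampling and AirComp noise together produce a bias that expands in the inverse number of sampled devices (Theorem 2). One set of signed weights cancels both effects to any fixed order, without raising the transmit power.
3) For populations of at least $1/\varepsilon$ devices, we give an allocation over $M$ widths with energy $O(\varepsilon^{-1-1/(2M-1)-\delta})$ for every $\delta>0$ (Theorem 3).
4) We prove matching worst-case lower bounds for data-independent linear combinations of independently initialized networks (Theorem 4). The exponent is $3$ for one network, $2$ for an ensemble at one width, $4/3$ for two widths and $8/7$ for four. It tends to $1$, which no scheme of any kind can beat.

Section II discusses earlier work, and Section III describes the framework. Section IV contains the convergence analysis, and Section V solves the allocation problem. Section VI compares the energy laws, and Section VII concludes.

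## II. RELATED WORKS

*1) Width-heterogeneous FL:* HeteroFL [4] and Air-FedSNN [1] average nested sub-models with positive weights. The guarantees in [1] and [5] reach a neighborhood of a stationary point, whose size depends on the removed parameters. An irreducible bias of subnetwork training is characterized for quadratic objectives in [6]. Ensembles of narrow networks have been observed to fall short of one wide network [7], and a related limitation holds for random features [8].

*2) Finite-width theory:* Tensor programs identify the infinite-width limit of a fixed number of feature-learning steps [9], with $L^p$ convergence for smooth nonlinearities [10]. Finite-width corrections during training have been derived by diagrammatic and field-theoretic methods [11], [12]. Rigorous results include expansions at initialization [13], a hierarchy in the neural tangent scaling [14], and convergence rates for deep linear networks [15]. We know of no earlier proof of an all-orders expansion for nonlinear deep feature learning from Gaussian initialization.

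*3) Extrapolation and multilevel methods:* The closest work is that of Chassagneux, Szpruch and Tse [16]. They expand the bias of mean-field particle systems in the inverse number of particles and apply extrapolation to ensembles of such systems. Lemma 3 below is a version of their expansion for empirical measures. Our allocation uses the ideas of multilevel Monte Carlo [17], its combination with Richardson extrapolation [18], and its use across particle numbers [19].

*4) Key Differences from Existing Works:* The particles in [16] and [19] interact through averages. Neurons of a deep network also interact through random matrices, which are reused with their transposes at every step. We remove these matrices by Gaussian conditioning [20], [21], after a random perturbation like that of [22] which prevents rank degeneracy. The new step is to make this reduction accurate to every order and uniform in the amount of data. We let the perturbation shrink as a small power of the width, subsample the devices at a similar scale, and then remove both modifications by extrapolation.

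## III. PROPOSED SIGNED MULTI-WIDTH FRAMEWORK

### A. Preliminary

*1) FL model:* An ES coordinates $K$ devices. Each device holds $D$ samples $(x,y)\in\mathbb R^d\times\mathbb R$, and the sample loss is $\ell(f,y)$.

*2) Network model:* A network of width $m$ with $L\ge2$ hidden layers has parameters $U\in\mathbb R^{m\times d}$, $W^2,\dots,W^L\in\mathbb R^{m\times m}$ and $v\in\mathbb R^m$. It computes

$$h^1=Ux,\qquad x^l=\phi_l(h^l),\qquad h^l=W^lx^{l-1},\qquad f(x)=\tfrac1m v^\top x^L. \tag{1}$$

All initial entries are independent. They are $\mathcal N(0,1)$ in $U$ and $v$, and $\mathcal N(0,1/m)$ in $W^l$. The number of parameters is $\mathrm{size}(m)=dm+(L-1)m^2+m$.

### B. Local Model Training

Let $\chi=\partial_f\ell(f(x),y)$. Backpropagation gives $g^L=v\odot\phi_L'(h^L)$ and $g^{l-1}=\big((W^l)^\top g^l\big)\odot\phi_{l-1}'(h^{l-1})$. One local step adds to the parameters the average, over the $D$ local samples, of

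$$\Delta U=-\eta_1\chi\,g^1x^\top,\qquad \Delta W^l=-\frac{\eta_l}{m}\chi\,g^l(x^{l-1})^\top,\qquad \Delta v=-\eta_{L+1}\chi\,x^L, \tag{2}$$

where $\eta_l\ge0$. This is gradient descent in the maximal update parametrization of [9].

### C. AirComp-Based Model Aggregation

A *cohort* $S$ is a multiset of $b\ge1$ devices, in which device $k$ has multiplicity $n_k$. We write $S_b$ for a cohort formed by $b$ independent uniform draws.

A *run* trains one network on one cohort for $T$ rounds. In each round, every device in the cohort takes $\Gamma$ local steps from the current model. It lists its total parameter change in a vector $s_k$, with the changes of $W^l$ multiplied by $m$. It then transmits $n_ks_k/h_k$, where $h_k$ is its known channel gain. The ES receives

$$\sum_k n_ks_k+\text{noise},\qquad \text{noise}\sim\mathcal N(0,\sigma_z^2I), \tag{3}$$

with fresh noise in every round and run. It divides by $b$, undoes the factor $m$, and adds the result to the model.

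Fix a test input $x$. The output of the run at $x$ is denoted by $f_m(S)$. We write $f_m^{\rm id}$ for the output when every device participates once and the channel is noiseless. The target is

$$f_\infty=\lim_{m\to\infty}\mathbb E f_m^{\rm id}, \tag{4}$$

which exists by Theorem 2.

### D. Signed Width-Aware Combination

A *linear scheme with $M$ widths* outputs $\hat f=\sum_a \kappa_af_{m_a}(S^a)$, a finite weighted sum of independently initialized runs whose widths take at most $M$ values. The widths and the real weights $\kappa_a$ are deterministic and do not depend on the data. The cohorts may have any joint law that is independent of the data and the initializations.

For distinct positive numbers $u_1,\dots,u_q$, define the *extrapolation weights*

$$c_i=\prod_{k\ne i}\frac{u_i}{u_i-u_k}. \tag{5}$$

By Lagrange interpolation, $\sum_ic_i\,p(1/u_i)=p(0)$ for every polynomial $p$ of degree less than $q$. The weights are unchanged when all $u_i$ are multiplied by one factor.

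**Remark 1.** Unlike the sub-models of [1], the runs do not share weights during training. Their combination is still a single network of depth $L$, with block-diagonal hidden matrices.

## IV. CONVERGENCE ANALYSIS

Call a function *polynomially smooth* if it is $C^\infty$ and it and each of its derivatives grow at most polynomially.

**Assumption 1.** (Smoothness): The activations $\phi_l$ and the loss $\ell$ are polynomially smooth.

This includes tanh, GELU and softplus activations, with squared or logistic loss. It excludes ReLU.

**Assumption 2.** (Bounded Data): All training and test inputs satisfy $\|x\|\le1$, and all labels satisfy $|y|\le1$. The local datasets are otherwise arbitrary.

**Assumption 3.** (Fixed Horizon and Channel): The quantities $L,T,\Gamma,D,\eta_l$ and $\sigma_z\ge0$ are fixed, and all channel gains satisfy $|h_k|\ge h_0>0$.

We call the functions and constants in Assumptions 1 and 3 the *training specification*. Constants written $C$ or hidden in $O(\cdot)$ may depend on it and on the stated orders of expansion. They do not depend on $K$, $d$, the data, the test input, the width or the cohort.

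The analysis uses the following variant of tensor programs [9], which includes averages over devices.

**Definition 1.** Let $Z$ be a finite set and $\nu$ a probability vector on $Z$. A *program* is a finite list of lines. Each line defines a family of scalars or of vectors in $\mathbb R^m$, indexed by tuples $z$ of a fixed length with entries in $Z$. The allowed lines are:

- (P1) *Input.* This is a deterministic scalar $a(z)\in[-1,1]$, or a vector $U'e(z)$. Here $e(z)$ is deterministic with $\|e(z)\|\le1$, and $U'$ is a standard Gaussian matrix with $m$ rows.
- (P2) *Nonlinearity.* A polynomially smooth function is applied entrywise to earlier vectors and scalars.
- (P3) *Neuron average.* This is $\langle y\rangle=m^{-1}\sum_iy_i$ for an earlier vector $y$.
- (P4) *Device average.* This is $\sum_{k\in Z}\nu_k\,y(k,z)$ for an earlier line $y$.
- (P5) *Matrix product.* This is $Gy/\sqrt m$ or $G^\top y/\sqrt m$, where $G$ is a standard Gaussian $m\times m$ matrix.

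The matrices $U'$ and $G$ come from two disjoint finite lists of independent matrices and may be reused. An earlier line may be called with any selection of the current indices. An *instance* consists of $Z$, $\nu$ and the inputs $a,e$, including the dimensions of the vectors $e$. A bound is *uniform* if it holds for all instances and indices, with constants that depend only on the list of operations and the stated parameters.

By the chain rule, the derivative of a line with respect to a scalar input that is constant in $z$ is a line of another program. The same holds for the derivative with respect to $\nu_k$, with $k$ as one more index. At fixed $m$ and $Z$, every line is polynomially smooth in all its variables, so derivatives commute with expectations.

**Lemma 1.** There is a program, depending only on the training specification and having two scalar inputs $\theta,\theta'$, whose output is

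- $f_m^{\rm id}$, when $\nu$ is uniform on the devices and $\theta=\theta'=0$;
- $f_m(S)$, when $\nu_k=n_k/b$, $\theta=1/b$ and $\theta'=1/(b\sqrt m)$.

Its mean is an even function of $\theta'$.

*Proof.* Let $Z$ consist of the devices and one index of weight zero that carries the test input. By (2), (3) and induction, each global hidden matrix has the form

$$\frac{G}{\sqrt m}+\sigma_z\theta'\sum_t\frac{G^{(t)}}{\sqrt m}+\frac1m\sum_k\nu_k\sum_\alpha y_\alpha(k)\,y'_\alpha(k)^\top .$$

Here $G^{(t)}$ is the standardized channel noise of round $t$, the index $\alpha$ ranges over at most $T\Gamma D$ values, and $y_\alpha,y_\alpha'$ are program vectors. A local matrix has at most $\Gamma D$ further rank-one terms. Multiplying a program vector by such a matrix, or by its transpose, takes a fixed number of lines (P2)–(P5).

The first layer is handled in the same way. Its initial value and its channel noise, the latter scaled by $\sigma_z\theta$, give input vectors. Its updates involve the data through inner products of inputs, which are input scalars. The output weights are program vectors. Finally, changing the sign of $\theta'$ is equivalent to changing the signs of all $G^{(t)}$. $\square$

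We use two standard facts [23].

- (F1) A $\Lambda$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $t$ with probability at most $2e^{-t^2/(2\Lambda^2)}$.
- (F2) For an $n\times k$ standard Gaussian matrix with $n\ge k$, each of the events $s_{\max}>\sqrt n+\sqrt k+t$ and $s_{\min}<\sqrt n-\sqrt k-t$ has probability at most $e^{-t^2/2}$.

**Lemma 2.** For every program and all $p\ge1$ and $\delta>0$, each scalar and each vector entry has $L^p$ norm $O(m^\delta)$. Each scalar has variance $O(m^{2\delta-1})$. These bounds are uniform.

*Proof.* Call a quantity *negligible* if its $L^p$ norm is uniformly $O(m^{-A})$ for all $p$ and $A$. Let $\omega$ collect all Gaussian entries. We claim that for every line $y$ and every $\delta>0$ there is a function $\tilde y(\omega)$ such that:

- the entries of $y-\tilde y$ are negligible;
- the entries of $\tilde y$ are bounded by $Cm^\delta$;
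- in Euclidean norms, $\tilde y$ is $Cm^\delta$-Lipschitz if it is a vector and $Cm^{\delta-1/2}$-Lipschitz if it is a scalar.

The lemma follows from this claim and (F1). We prove the claim by induction, applying it to earlier lines with a sufficiently small $\delta'<\delta$.

For (P1), keep the scalars and clip the vector entries at $\pm m^\delta$. For (P2), apply the function to the earlier surrogates. On their range, the function and its gradient are $O(m^{C\delta'})$, and the error is negligible by the mean value theorem and Hölder's inequality. A scalar used in all $m$ entries has its Lipschitz constant multiplied by $\sqrt m$, as required. For (P3) and (P4), average the surrogates. Minkowski's inequality makes the bounds for (P4) independent of $|Z|$.

For (P5), let $y=Gy'/\sqrt m$; the transposed case is identical. Let $\tilde G$ be the Frobenius projection of $G$ onto the convex set $\{\|G\|_{\rm op}\le3\sqrt m\}$. This projection is 1-Lipschitz, and $G-\tilde G$ is negligible by (F2). Put $\hat y=\tilde G\tilde y'/\sqrt m$. Then $y-\hat y$ is negligible, $\hat y$ is $Cm^{\delta'}$-Lipschitz, and $|\langle\hat y\rangle|\le\|\hat y\|/\sqrt m\le Cm^{\delta'}$.

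The law of a program is invariant under a simultaneous permutation of all neuron indices, so $\mathbb Ey_i=\mathbb E\langle y\rangle$. Hence $|\mathbb E\hat y_i|\le Cm^{\delta'}$. By (F1), clipping the entries of $\hat y$ at $\pm m^\delta$ changes them negligibly. The clipped vector is $\tilde y$. $\square$

Say that a function $\Phi$ of a probability measure has *kernels bounded by $B$ up to order $n$* if, for $0\le k\le n$, its $k$-th directional derivative has the form

$$D^k\Phi(\mu)[v_1,\dots,v_k]=\int\Phi^{(k)}(\mu;\xi_1,\dots,\xi_k)\,v_1(d\xi_1)\cdots v_k(d\xi_k),\qquad|\Phi^{(k)}|\le B.$$

On a finite set, the kernels are partial derivatives.

**Lemma 3.** (cf. [16]) Let $\Phi$ have kernels bounded by $B$ up to order $2q$. Let $\mu_n$ be the empirical measure of $n$ independent draws from $\mu$. There is a polynomial $p$ of degree less than $q$, with $p(0)=\Phi(\mu)$ and coefficients at most $C_qB$ in absolute value, such that

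$$|\mathbb E\Phi(\mu_n)-p(1/n)|\le C_qBn^{-q}\qquad(n\ge1).$$

*Proof.* It suffices to treat $n\ge q$. Let $v_a=\delta_{\xi_a}-\mu$, where the $\xi_a$ are the draws. For $0\le it\le1$, put $F(i,t)=\mathbb E\Phi(\mu+t\sum_{a\le i}v_a)$. We need $F(n,1/n)$.

Let $\Delta$ be the forward difference in $i$. By exchangeability, $\Delta^jF(i,t)$ is the expected mixed difference of $\Phi$ in the directions $tv_{i+1},\dots,tv_{i+j}$. Apply Taylor's formula in each direction. The first-order term vanishes in expectation, because that direction is centered and independent of the others. Thus

$$|\Delta^jF(i,t)|\le B(2t^2)^j\qquad\text{for } j\le q,\ (i+j)t\le1.$$

Newton's forward formula gives

$$\Big|F(n,1/n)-\sum_{j<q}\binom nj\Delta^jF(0,1/n)\Big|\le\binom nq\max_{i\le n-q}|\Delta^qF(i,1/n)|\le C_qBn^{-q}.$$

The function $t\mapsto\Delta^jF(0,t)$ is $O(t^{2j})$, and its derivatives up to order $2q$ are at most $C_qB$. Expand it at zero with remainder $O(Bt^{2q})$, set $t=1/n$, and multiply by $\binom nj$. The result is a polynomial in $1/n$ whose terms have degree at least $j$, plus $O(Bn^{-q})$. The term $j=0$ is $\Phi(\mu)$. Dropping the terms of degree at least $q$ gives $p$. $\square$

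**Theorem 1.** (All-Orders Width Expansion) Let $y_m$ be a scalar of a program at width $m$. For each instance there are coefficients $a_0,a_1,\dots$ such that, for every $q\ge1$ and all $m\ge1$,

$$\Big|\mathbb Ey_m-\sum_{k<q}a_km^{-k}\Big|\le C_qm^{-q},\qquad \operatorname{Var}y_m\le\frac Cm. \tag{6}$$

These bounds are uniform, and each $a_k$ is uniformly bounded.

*Proof.* See Appendix A. $\square$

**Theorem 2.** (Width, Sampling and AirComp Errors) Under Assumptions 1–3, the limit (4) exists, and the following hold for all $q,J\ge1$.

1) There are bounded coefficients $a_k$ with $\mathbb Ef_m^{\rm id}=f_\infty+\sum_{1\le k<q}a_km^{-k}+O(m^{-q})$. Moreover, $\mathbb E(f_m^{\rm id}-f_\infty)^2\le C/m$.
2) For each $m$ there is a polynomial $p_m$ of degree less than $J$ with $p_m(0)=\mathbb Ef_m^{\rm id}$ and $\mathbb Ef_m(S_b)=p_m(1/b)+O(b^{-J})$. Moreover, $\mathbb E(f_m(S_b)-f_\infty)^2\le C(1/m+1/b)$.
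3) For each fixed cohort $S$ there is a number $\lambda(S)$, independent of $m$ and bounded by $C$, with $|\mathbb Ef_m(S)-\lambda(S)|\le C/m$. Moreover, $\operatorname{Var}f_m(S)\le C/m$.
4) For each fixed cohort, every transmitted update satisfies $\mathbb E\|s_k\|^2\le C\,\mathrm{size}(m)$.

*Proof.* Part 1 is Lemma 1 with Theorem 1.

Let $\Psi_m(\nu,\theta,\theta')$ be the mean of the program in Lemma 1. Theorem 1, applied to the differentiated programs, bounds each partial derivative of $\Psi_m$ uniformly in $m$ and the instance. Taylor's formula therefore gives

$$\Psi_m(\nu,\theta,\theta/\sqrt m)=\sum_{k<J}\theta^k\Phi_k(\nu)+O(\theta^J),$$

where $\Phi_0(\nu)=\Psi_m(\nu,0,0)$ and each $\Phi_k$ has uniformly bounded kernels. Set $\theta=1/b$ and apply Lemma 3 to each $\Phi_k$. This proves the first claim of part 2. The second follows from part 1 and the same argument with $J=1$, applied to the program $(f-f_\infty)^2$. In that program, $f_\infty$ enters as a rescaled fixed input.

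For part 3, let $\nu_k=n_k/b$ and $\lambda(S)=\lim_m\Psi_m(\nu,1/b,0)$. Theorem 1 gives $\Psi_m(\nu,1/b,0)=\lambda(S)+O(1/m)$. Since $\Psi_m$ is even in $\theta'$, restoring $\theta'=1/(b\sqrt m)$ changes it by $O(\theta'^2)=O(1/m)$. The variance bound in (6) is uniform in the inputs, so it applies at this value of $\theta'$.

For part 4, equation (2) bounds $\|s_k\|^2$ by $m^2$ times a program scalar. That scalar is a fixed sum of terms such as $\chi^2\langle(g^l)^2\rangle\langle(x^{l-1})^2\rangle$, and its mean is bounded by Theorem 1. $\square$

Theorem 2 has three consequences for system design.

1) The bias due to narrow width is polynomial in $1/m$ up to any order. Signed weights across widths can cancel it.
2) Channel noise and device sampling enter the mean through the same variable $1/b$. Signed weights across cohort sizes cancel both.
3) On a common cohort, the mean outputs at two widths differ by at most a constant over the smaller width. Few wide runs are needed to estimate this difference.

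## V. ENERGY-AWARE WIDTH ALLOCATION

### A. Problem Formulation

Following [1], we take computation energy to be proportional to the number of active parameters. Each distinct device in a run of width $m$ spends $T\Gamma D\,\mathrm{size}(m)$ units on computation. It also spends the squared norm of its transmitted signals. Since $\mathbb E\sum_kn_k^2\le b+b^2/K$, Theorem 2 shows that a run on $S_b$ has expected energy at most

$$C(b+b^2/K)\,\mathrm{size}(m). \tag{7}$$

The allocation problem is

$$\mathcal P:\quad\min\ \mathcal E\quad\text{s.t.}\quad\mathbb E(\hat f-f_\infty)^2\le\varepsilon\ \text{ for all datasets and test inputs}, \tag{8}$$

where $\mathcal E$ is the largest expected total energy over the datasets allowed by Assumption 2.

### B. Overall Algorithm

Fix integers $M,J,b\ge1$, $w\ge2$ and $R\ge w^2$. Use the widths

$$m_1=w,\qquad m_i=(i-1)w^2\quad(2\le i\le M). \tag{9}$$

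Let $c_1,\dots,c_M$ be their extrapolation weights (5), and let $\gamma_1,\dots,\gamma_J$ be the extrapolation weights of $1,\dots,J$. Write $\bar f_w(S)$ for the average of $w$ independent runs of width $w$ on the same cohort $S$.

---

**Algorithm 1:** Signed multi-width training over the air.

1. Repeat $R$ times, independently: draw cohorts $S_b,S_{2b},\dots,S_{Jb}$ and form
$$X=\sum_{j=1}^J\gamma_j\,f_w(S_{jb}).$$
2. If $M\ge2$, repeat $\lceil R/w^2\rceil$ times, independently: draw new cohorts and form
$$Y=\sum_{j=1}^J\gamma_j\sum_{i=2}^Mc_i\big[f_{m_i}(S_{jb})-\bar f_w(S_{jb})\big].$$
3. Output $\hat f$, the average of the copies of $X$ plus the average of the copies of $Y$. For $M=1$, take $Y=0$.

---

This is a linear scheme with $M$ widths. Only a fraction $O(w^{-2})$ of its runs use a width larger than $w$.

**Theorem 3.** (Achievable Energy) Under Assumptions 1–3, Algorithm 1 satisfies

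$$\mathbb E(\hat f-f_\infty)^2\le C\Big(\underbrace{w^{-2(2M-1)}}_{\text{width}}+\underbrace{b^{-2J}}_{\text{sampling and AirComp}}+\underbrace{R^{-1}}_{\text{variance}}\Big). \tag{10}$$

Consequently, for every $M\ge1$, $\delta>0$, $\varepsilon\in(0,1)$ and $K\ge1/\varepsilon$, the constraint in (8) can be met with

$$\mathcal E\le C\,d\;\varepsilon^{-1-\frac1{2M-1}-\delta}, \tag{11}$$

using only widths $O(\varepsilon^{-1/(2M-1)})$. The constants in this second claim depend only on the training specification, $M$ and $\delta$.

*Proof.* From (5) and (9), $|c_1|\le(w-1)^{-(M-1)}$, and $|c_i|\le C$ for all $i$. Since $\sum_ic_i=1$, part 2 of Theorem 2 gives

$$\mathbb E\hat f=\sum_ic_i\sum_j\gamma_j\,\mathbb Ef_{m_i}(S_{jb})=\sum_ic_i\,\mathbb Ef_{m_i}^{\rm id}+O(b^{-J}).$$

By part 1 with $q=M$, the last sum differs from $f_\infty$ by at most

$$C\sum_i|c_i|m_i^{-M}\le C\big(w^{-(M-1)}w^{-M}+w^{-2M}\big)\le Cw^{-(2M-1)}.$$

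For the variance, part 3 gives $\mathbb EX^2\le C$. Now fix a cohort $S$. For $i\ge2$, the output $f_{m_i}(S)$ has mean squared distance $O(w^{-2})$ from $\lambda(S)$. So does $\bar f_w(S)$, whose bias is $O(1/w)$ and whose variance is $O(1/w^2)$. Hence $\mathbb EY^2\le C/w^2$, and independence gives $\operatorname{Var}\hat f\le C/R$. This proves (10).

Choose $J\ge1/(2\delta)$. Take $w$, $b$ and $R$ to be suitable constant multiples of $\varepsilon^{-1/(4M-2)}$, $\varepsilon^{-1/(2J)}$ and $\varepsilon^{-1}$, rounded up. Then (10) is at most $\varepsilon$, and $b\le CK$. By (7) and $\mathrm{size}(m)\le Cdm^2$,

$$\mathcal E\le Cdb\Big(Rw^2+\frac R{w^2}\,(w^4+w^3)\Big)\le CdbRw^2,$$

which is (11). $\square$

### C. Optimality of the Allocation

**Theorem 4.** (Necessary Energy) For every $M\ge1$ there are a training specification, with squared loss and a noiseless channel, and constants $c,\varepsilon_0>0$ with the following property. Let $d=1$, $\varepsilon\le\varepsilon_0$ and $K=\lceil1/\varepsilon\rceil$. Consider a scheme that meets the constraint in (8).

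1) If it spends at least one unit of energy on each device whose data it uses, then $\mathcal E\ge1/(2\varepsilon)$. It may be adaptive and nonlinear.
2) If it is a linear scheme with $M$ widths, then $\mathcal E\ge c\,\varepsilon^{-1-1/(2M-1)}$.
3) If it is a linear scheme with $M$ widths and nonnegative weights, then $\mathcal E\ge c\,\varepsilon^{-3/2}$.
4) If it is a linear scheme with a single run, then $\mathcal E\ge c\,\varepsilon^{-3}$.

*Proof.* See Appendix B. $\square$

## VI. COMPARISON WITH BASELINES

Table I collects the proved energy laws for fixed $d$ and $K\ge1/\varepsilon$. The upper bounds hold for every training specification and every $\delta>0$. The lower bounds hold in the worst case of Theorem 4. The first upper bound follows from (7) and part 2 of Theorem 2, with $m$ and $b$ of order $1/\varepsilon$.

TABLE I. ENERGY FOR MEAN SQUARED ERROR $\varepsilon$, UP TO CONSTANTS.

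| Scheme | Sufficient | Necessary |
|---|---|---|
| One network | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |
| Linear, one width | $\varepsilon^{-2-\delta}$ | $\varepsilon^{-2}$ |
| Linear, two widths | $\varepsilon^{-4/3-\delta}$ | $\varepsilon^{-4/3}$ |
| Linear, four widths | $\varepsilon^{-8/7-\delta}$ | $\varepsilon^{-8/7}$ |
| Linear, $M$ widths | $\varepsilon^{-1-1/(2M-1)-\delta}$ | $\varepsilon^{-1-1/(2M-1)}$ |
| Unrestricted | $\varepsilon^{-1-\delta}$ | $\varepsilon^{-1}$ |

Negative weights are necessary for these gains. By part 3 of Theorem 4, no fixed number of widths with nonnegative weights matches two widths with signed weights.

The comparison also applies to a finite target. Training a dense network of width $N$ on $K=N$ devices costs order $N^3$. Take $\varepsilon=1/N$ and $M=4$. Theorems 2 and 3 give $\mathbb E(\hat f-f_N^{\rm id})^2=O(1/N)$ with energy $O(N^{8/7+\delta})$ for fixed $d$. For large $N$, this is less than the cost of one forward pass through the dense network.

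## VII. CONCLUSION

For smooth deep networks and a fixed training horizon, the errors caused by width, device sampling and AirComp noise have expansions that signed weights can cancel. This yields the exact worst-case energy exponent $1+1/(2M-1)$ for linear schemes with $M$ widths. As $M$ grows, the exponent approaches the limit for all schemes.

The results concern exponents. The constants are not tracked and may grow quickly with the depth, the horizon and the extrapolation orders, and we report no experiments. Open directions include: 1) horizons that grow with the accuracy; 2) nonsmooth activations; and 3) training with weights shared across widths, to which only part 1 of Theorem 4 applies.

## APPENDIX A: PROOF OF THEOREM 1

Fix the program and $q$, and let $r$ bound the lengths of its index tuples. Steps 1–4 prove the following local statement.

> $(\ast)$ There is an integer $\beta$ such that, for each integer $A\ge\beta$, all sufficiently large integers $H$ and every instance, some polynomial $p$ of degree less than $q$ satisfies
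> $$|\mathbb Ey_m-p(1/m)|\le CH^\beta m^{-q}\qquad\text{for }H^\beta\le m\le H^A.$$

The exponent $\beta$ depends only on the program and $q$. The constant $C$ and the threshold for $H$ may also depend on $A$. In Steps 1–3 we assume $|Z|\le H$, so each vector line is a matrix with $m$ rows and at most $H^r$ columns.

**Step 1: Perturbing and removing the random matrices.** For $\tau\in[0,1]$, replace the input $X_0$ of each line (P5) by $X=X_0+\tau\zeta$, where $\zeta$ is a fresh standard Gaussian matrix. Call the resulting output $y_m^\tau$. This is again a program: $\tau$ is a scalar input, and the columns of $\zeta$ are inputs (P1) with orthonormal $e(z)$. In Steps 1 and 2, let $\tau\ge1/H$.

Write $\langle X,Y\rangle=X^\top Y/m$. Consider a product $WX$ with $W=G/\sqrt m$. Let the columns of $Q$ span the earlier inputs of $W$, and let those of $P$ span the earlier inputs of $W^\top$. Normalize them so that $\langle Q,Q\rangle=I$ and $\langle P,P\rangle=I$. The matrices $V=WQ$ and $V'=W^\top P$ are determined by the past.

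We use the Gaussian conditioning lemma [20], [21]. Condition on all inputs (P1) and all earlier products, and let $\Pi_P,\Pi_Q$ be the orthogonal projections onto the spans of $P,Q$. The lemma states that $(I-\Pi_P)G(I-\Pi_Q)$ then has the law of $(I-\Pi_P)G'(I-\Pi_Q)$, where $G'$ is an independent standard Gaussian matrix. Hence the product can be generated, with the correct joint law, by

$$\begin{aligned}
X^\perp&=X-Q\langle Q,X\rangle,\qquad \Sigma=\langle X^\perp,X^\perp\rangle,\qquad Q_+=X^\perp\Sigma^{-1/2},\\
V_+&=P\langle V',Q_+\rangle+\Xi-P\langle P,\Xi\rangle,\\
WX&=V\langle Q,X\rangle+V_+\Sigma\,\Sigma^{-1/2},
\end{aligned}\tag{12}$$

where $\Xi$ is a fresh standard Gaussian matrix. We then append $Q_+$ to $Q$ and $V_+$ to $V$. Transposed products are symmetric.

Take $\beta$ large enough that $m\ge H^\beta$ forces the total number of columns in all lines (P5) to be at most $m/100$. Let $\Pi$ project onto the orthogonal complement of the columns of $Q$ and $X_0$. It has rank at least $0.99m$ and is independent of $\zeta$. Also $\Sigma\succeq\tau^2\zeta^\top\Pi\zeta/m$. Thus $\Sigma$ is almost surely invertible, and (F2) with $t=\sqrt m/3$ gives

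$$\Pr\big(\Sigma\not\succeq\tfrac14\tau^2I\big)\le e^{-m/18}. \tag{13}$$

The perturbed program now consists of a fixed number of operations. Each acts on rows, forms neuron averages, or acts on such averages. Its randomness is a list of i.i.d. Gaussian vectors $\xi_1,\dots,\xi_m$, where $\xi_i$ collects row $i$ of all input vectors and all matrices $\zeta,\Xi$. The law of $\xi_i$ does not depend on $m$. It has at most $CH^r$ coordinates, each centered with variance at most one.

**Step 2: Expanding the perturbed program.** Choose a smooth function $\psi$ on $\mathbb R$ that vanishes for $t\le1/8$ and equals $t^{-1/2}$ for $t\ge1/4$. Replace $\Sigma^{-1/2}$ in (12) by $\tau^{-1}\psi(\Sigma/\tau^2)$, and clip every coordinate of $\xi_i$ at $\pm H$.

On symmetric matrices, $\psi$ and each of its derivatives are bounded in operator norm, independently of the matrix size. To see this, note that $\psi'$ and all its derivatives are square integrable. Hence $\psi'(t)=\int e^{ist}\rho(s)\,ds$ with $\int|s|^k|\rho(s)|\,ds<\infty$ for all $k\ge0$. It follows that

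$$\psi(\Sigma)=\int\frac{e^{is\Sigma}-I}{is}\,\rho(s)\,ds.$$

By Duhamel's formula, the $k$-th derivative of $\Sigma\mapsto e^{is\Sigma}$ has norm at most $|s|^k$, which proves the bounds on the derivatives. The function $\psi$ itself is bounded.

Now run the modified recursion with any probability measure $\mu$ on the clipping cube in place of the empirical measure of the rows. Each row variable becomes a function of $\xi$ and $\mu$, and each neuron average becomes an integral against $\mu$. Call the output $\Phi(\mu)$. This functional does not depend on $m$.

By induction over the operations, every variable has kernels bounded by a fixed power of $H$ up to order $2q$. There are two cases.

- A smooth operation has dimension bounded by a fixed power of $H$. Its derivatives up to order $2q$, on the range of its arguments, are bounded in the same way. The chain rule then applies.
- The $k$-th kernel of $\int F(\xi,\mu)\,\mu(d\xi)$ is the integral of the $k$-th kernel of $F$, plus $k$ values of its $(k-1)$-th kernel.

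Enlarge $\beta$ so that $H^\beta$ bounds the kernels of $\Phi$ for all $\tau\in[1/H,1]$.

Let $\mu_m$ be the empirical measure of the clipped rows. Then $\Phi(\mu_m)=y_m^\tau$ unless clipping occurs or an event in (13) occurs. This exception has probability at most $CmH^re^{-H^2/2}+Ce^{-m/18}$. For $m\le H^A$, that is smaller than a constant times any prescribed negative power of $m$. Since $|\Phi|\le H^\beta$, and $\|y_m^\tau\|_{L^2}\le Cm$ by Lemma 2, the Cauchy–Schwarz inequality gives $\mathbb E|y_m^\tau-\Phi(\mu_m)|\le CH^\beta m^{-q}$. Lemma 3 therefore yields a polynomial $p_\tau$ of degree less than $q$ with

$$|\mathbb Ey_m^\tau-p_\tau(1/m)|\le CH^\beta m^{-q}\qquad(H^\beta\le m\le H^A). \tag{14}$$

**Step 3: Removing the perturbation.** Let $J=A(q+1)$ and $H\ge J$. By Lemma 2, applied to the differentiated program, the $J$-th derivative of $\tau\mapsto\mathbb Ey_m^\tau$ is at most $Cm$ on $[0,1]$. Its $J$-th finite difference with step $1/H$ is thus $O(mH^{-J})$, which means that

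$$\mathbb Ey_m=\sum_{j=1}^J(-1)^{j-1}\binom Jj\,\mathbb Ey_m^{j/H}+O(mH^{-J}).$$

For $m\le H^A$ we have $mH^{-J}\le m^{-q}$. Together with (14), this proves $(\ast)$ when $|Z|\le H$.

**Step 4: Removing the restriction on $Z$.** Write $\Psi_m(\nu)=\mathbb Ey_m$. By Lemma 2, its partial derivatives up to order $2J$ are at most $Cm$, whatever the size of $Z$. Put $b=\lfloor H/(2J)\rfloor$, and let $\nu_{jb}$ be the empirical measure of $jb$ draws from $\nu$. With the extrapolation weights $\gamma_j$ of $1,\dots,J$, Lemma 3 gives

$$\Psi_m(\nu)=\sum_{j=1}^J\gamma_j\,\mathbb E\Psi_m(\nu_{jb})+O(mb^{-J}).$$

The error is again $O(m^{-q})$. The value $\Psi_m(\nu_{jb})$ is unchanged if $Z$ is restricted to the support of $\nu_{jb}$ and the indices of the output. That set has at most $H/2+r\le H$ elements, so Step 3 applies to every realization. Averaging the resulting polynomials proves $(\ast)$.

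**Step 5: Joining the local polynomials.** Take $A=4\beta$. For each large power of two $u$, apply $(\ast)$ with $H=\lceil u^{1/(2\beta)}\rceil$. This gives a polynomial $p_u(t)=\sum_{k<q}a_{k,u}t^k$ with

$$|\mathbb Ey_m-p_u(1/m)|\le Cu^{1/2-q}\qquad(u\le m\le2qu).$$

The polynomials $p_u$ and $p_{2u}$ therefore differ by $O(u^{1/2-q})$ at the $q$ points $1/(2iu)$, $1\le i\le q$. Inverting a fixed Vandermonde matrix gives

$$|a_{k,u}-a_{k,2u}|\le Cu^{k+1/2-q}.$$

For $k<q$ these differences are summable over powers of two. Hence $a_{k,u}$ converges to some $a_k$, with $|a_{k,u}-a_k|\le Cu^{k+1/2-q}$. At the first admissible $u$, the coefficients are uniformly bounded by Lemma 2 and the same inversion. So the $a_k$ are uniformly bounded, and

$$\mathbb Ey_m=\sum_{k<q}a_km^{-k}+O(m^{1/2-q}).$$

Small $m$ are absorbed into the constant by Lemma 2. This formula determines the coefficients, so they do not depend on $q$. Applying it with $q+1$ in place of $q$ proves the first bound in (6).

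Finally, apply that bound with $q=1$ to both $y_m$ and $y_m^2$. It shows that $\operatorname{Var}y_m$ equals a constant plus $O(1/m)$. By Lemma 2, the constant is zero. $\square$

## APPENDIX B: PROOF OF THEOREM 4

Take $L=2$, $T=\Gamma=D=1$, $\sigma_z=0$ and $\ell(f,y)=(f-y)^2/2$. Let $\phi_1(t)=t$, $\phi_2(t)=(1+t)^{M+1}$, $\eta_1=\eta_2=0$ and $\eta_3=2$. Give every device the same input $x\in[0,1]$, and use it as the test input. By (2), a run with initial output $f^0$ and cohort mean label $\bar y_S$ returns

$$f_m(S)=f^0+2(\bar y_S-f^0)\,\big\langle\phi_2(h^2)^2\big\rangle. \tag{15}$$

For $x=0$, this is $2\bar y_S-f^0$ with $f^0\sim\mathcal N(0,1/m)$. In that case $f_\infty=2\bar y$, where $\bar y$ is the mean of all $K$ labels.

**Devices.** Let $x=0$, and let the labels be independent uniform signs. Suppose the scheme uses the data of $n$ distinct devices. Given everything it has seen, the other labels remain independent uniform signs. Hence $\varepsilon\ge4(K-\mathbb En)/K^2$. Since $\varepsilon K\le2$, we get $\mathbb En\ge K/2\ge1/(2\varepsilon)$. This proves part 1.

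Now consider a linear scheme, and put $\Lambda=\varepsilon\mathcal E$. Every device it uses spends at least $m_{\min}^2$, where $m_{\min}$ is its smallest width. Thus

$$m_{\min}^2\le2\Lambda. \tag{16}$$

**Variance.** Let $x=0$, and let all labels be zero. Independence of the initializations gives

$$\sum_a\kappa_a^2/m_a\le\varepsilon. \tag{17}$$

Let $\omega_m$ be the total weight of the runs of width $m$. There are at most $\mathcal E/m^2$ such runs, so the Cauchy–Schwarz inequality gives $\omega_m^2\le\Lambda/m$. Call a width *light* if $m\le4M^2\Lambda$, and *heavy* otherwise. Then

$$\sum_{m\text{ heavy}}|\omega_m|\le\tfrac12. \tag{18}$$

By (16), the width $m_{\min}$ is light.

**Bias.** Let all labels be one, and let $x\in[0,1]$ be arbitrary. Given $U$, each entry of $h^2$ is $\mathcal N(0,x^2\|U\|^2/m)$. The terms of (15) that contain $f^0$ have mean zero, because $v$ is centered and independent of $h^2$. Gaussian and chi-square moments give

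$$\mathbb Ef_m(S)=2\sum_{j=0}^{M+1}\binom{2M+2}{2j}(2j-1)!!\;x^{2j}\,e_j(1/m),\qquad e_j(t)=\prod_{i=0}^{j-1}(1+2it).$$

The target $f_\infty$ is the same expression with $e_j(0)$ in place of $e_j(1/m)$.

The bias of the scheme is thus a polynomial in $x$ of degree at most $2M+2$, bounded by $\sqrt\varepsilon$ on $[0,1]$. Each of its coefficients is therefore $O(\sqrt\varepsilon)$. The polynomials $e_1,\dots,e_{M+1}$ have degrees $0,\dots,M$, so they form a basis of the polynomials of degree at most $M$. For every such polynomial $p$,

$$\Big|\sum_m\omega_m\,p(1/m)-p(0)\Big|\le C\sqrt\varepsilon\,\|p\|_1, \tag{19}$$

where $\|p\|_1$ is the sum of the absolute values of its coefficients.

**Part 2.** Take $p(t)=\prod_{m\text{ light}}(1-mt)$. Then $p(0)=1$, and $p(1/m)$ is zero at light widths and lies in $[0,1]$ at heavy widths. By (18), (19) and (16),

$$\tfrac12\le C\sqrt\varepsilon\prod_{m\text{ light}}(1+m)\le C\sqrt\varepsilon\;\Lambda^{1/2}\Lambda^{M-1}.$$

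Hence $\Lambda\ge c\,\varepsilon^{-1/(2M-1)}$.

**Part 3.** For small $\varepsilon$, inequality (19) with $p=1$ gives $\sum_m\omega_m\ge3/4$. By (18), the light widths then carry total weight at least $1/4$. If all weights are nonnegative, (19) with $p(t)=t$ gives $1/(16M^2\Lambda)\le C\sqrt\varepsilon$. Hence $\Lambda\ge c\,\varepsilon^{-1/2}$.

**Part 4.** The weight of the single run is at least $3/4$, as in part 3. So (17) gives $m\ge1/(2\varepsilon)$, and (16) gives $\mathcal E\ge m^2/(2\varepsilon)\ge\varepsilon^{-3}/8$. $\square$
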